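\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{example}{Example}
\numberwithin{equation}{section}

\newcommand{\bP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\M}{\mathbb M}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\W}{\mathcal W}
\newcommand{\G}{\mathcal G}
\DeclareMathOperator{\KL}{KL}

\begin{document}
\title{\bf Optimal Wasserstein Generalization Bounds via Proximal Smoothing and Displacement Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
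\maketitle

\begin{abstract}
We study generalization bounds that measure a posterior by its Wasserstein distance to a prior, when the loss is only assumed to be $L$-Lipschitz on $\R^d$. In existing bounds for this setting, the coefficient of the distance either does not decrease with the sample size $n$ or grows with $d$. We determine the optimal dimension-free coefficient. For posteriors within $\W_p$ distance $r$ and relative entropy $k\in[1,n]$ of the prior, the worst-case expected generalization gap has order $Lr(k/n)^{\min\{1-1/p,\,1/4\}}$ over arbitrary priors, and order $Lr(k/n)^{\min\{1-1/p,\,1/2\}}$ over log-concave priors. Without the entropy constraint, its order is $Lr\sqrt{\min\{d,n\}/n}$ for every prior and every fixed $p>1$. For isotropic Gaussian priors and $p=2$, we obtain the exact order in all parameters at once. The upper bounds have high-probability versions that are uniform over posteriors, and they need no boundedness, smoothness or convexity of the loss.
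\end{abstract}

\section{Introduction}

PAC-Bayesian and information-theoretic bounds control overfitting by comparing the output distribution of a learning algorithm with a distribution that does not depend on the sample \cite{McA99,XR17}. Given an i.i.d.\ sample $S=(Z_1,\ldots,Z_n)$ and a loss $\ell$, the object of interest is the generalization gap
\begin{equation}\label{eq:gap}
\Delta(w):=\E_Z[\ell(w,Z)]-\frac1n\sum_{i=1}^n\ell(w,Z_i),\qquad \Delta(\Q):=\int\Delta\,\mathrm d\Q .
\end{equation}
Here $w\in\R^d$ is a hypothesis. An algorithm returns a posterior $\Q=\Q_S$, which is compared with a fixed prior $\bP$. For bounded losses, the classical bound has order $\sqrt{\KL(\Q\|\bP)/n}$. Relative entropy does not see how far the mass has moved, which has led to bounds based on Wasserstein distances \cite{WDSC19,RBTS21,AEMM22,LN22,VHSG23}. If the loss is $L$-Lipschitz in $w$, then
\begin{equation}\label{eq:trivial}
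|\Delta(\Q)-\Delta(\bP)|\le 2L\,\W_1(\Q,\bP).
\end{equation}
The term $\Delta(\bP)$ is an average of i.i.d.\ centered variables, so the difference in \eqref{eq:trivial} accounts for all of the expected gap.

However, the available Wasserstein bounds have two limitations. First, the coefficient in \eqref{eq:trivial} does not decrease with $n$. The same is true of the expected bounds in \cite{WDSC19} and the high-probability bounds in \cite{VHSG23}. The single-sample bounds of \cite{RBTS21} are tighter, but they involve the law of the output given one observation, which cannot be read from the posterior and the prior. Second, the known ways of obtaining a rate pay for the size of the hypothesis class. The approach of \cite{AEMM22} needs a small global Lipschitz constant for the squared gap, which is verified for finite classes and under uniform convergence of gradients. The interpolation between entropy and transport in \cite{VHSG24} also uses a global Lipschitz constant. On bounded domains, \cite{HG23} obtains a leading term of order $\sqrt{\W_1\,d\log n/n}$. A bound of order $\W_2\sqrt{d/n}$ is proved in \cite{LN22,LN23} for losses whose derivatives of all orders are uniformly bounded. These results leave open whether, for general Lipschitz losses, the Wasserstein term can carry a dimension-free rate, and what the best rate is.

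In this paper, we answer both questions by evaluating the worst-case value
\begin{equation}\label{Problem}\tag{P}
\G_p(\bP;r,k):=\sup\Big\{|\E\,\Delta(\Q_S)|:\ \E\,\W_p^p(\Q_S,\bP)\le r^p,\ \ \E\KL(\Q_S\|\bP)\le k\Big\}.
\end{equation}
The supremum is over data distributions, $L$-Lipschitz losses and algorithms, with $n$ fixed. Thus \eqref{Problem} is a distributionally robust problem on the hypothesis space, and its value is the best expected generalization bound that can be written in terms of $r$ and $k$. Table~\ref{tab:rates} summarizes the answer. The Wasserstein distance alone gives no dimension-free rate, whatever the prior. Together with relative entropy it gives one exactly when $p>1$, and for $p>4/3$ the exponent improves under log-concavity.

\begin{table}[h]
\centering\small
\caption{Order of $\G_p(\bP;r,k)/L$. Each row has matching upper and lower bounds. The constants are universal, except for a dependence on $p$ in the third row.}\label{tab:rates}
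\begin{tabular}{@{}llll@{}}
\toprule
Prior & Range & Order & Theorem\\
\midrule
Worst prior, any $d$ & $p\ge1$, $1\le k\le n$ & $r\,(k/n)^{\min\{1-1/p,\,1/4\}}$ & \ref{thm:general-opt}\\[2pt]
Worst log-concave prior, any $d$ & $p\ge1$, $1\le k\le n$ & $r\,(k/n)^{\min\{1-1/p,\,1/2\}}$ & \ref{thm:exact}(iii)\\[2pt]
Every prior on $\R^d$ & $p>1$, $k=\infty$ & $r\sqrt{\min\{d,n\}/n}$ & \ref{thm:exact}(i)\\[2pt]
$\mathcal N(0,\sigma^2I_d)$ & $p=2$, $k>0$ & $\min\{r,\sigma\sqrt k\}\sqrt{\min\{1+k,d,n\}/n}$ & \ref{thm:exact}(ii)\\
\bottomrule
\end{tabular}
\end{table}

Our analysis estimates the gap only along the optimal transport from the prior to the posterior. For arbitrary priors, we smooth each loss by the double proximal envelope of Lasry and Lions \cite{LL86}. The transport cost controls the smooth part, and the entropy controls the bounded remainder. For log-concave priors, displacement convexity \cite{McC97,AGS08} bounds the entropy along the whole Wasserstein geodesic, so the gradient of the gap is small on average at every time. To show that the exponent $1/4$ is necessary, we adapt the mod-$2$ homology covers that \cite{AGS12} used in coarse geometry.

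Several earlier bounds combine distance and information. Chaining bounds \cite{AB07,AAV18} sum such products over scales, and \cite{CSDD22} relates chaining to regularity of the gradient of the loss. The closest result is in \cite{CR23}, which chains along a Wasserstein geodesic. Its divergences are those of the \emph{couplings} between consecutive points of the geodesic, and these can be infinite when $\KL(\Q\|\bP)$ is small. For bounded losses, \cite{KJW24} obtains a bound involving the geometric mean of relative entropy and total variation. For losses with Lipschitz gradients, a second-order expansion along a coupling is used in \cite{HVSG25}.

\subsection{Organization}
Section~\ref{sec:general} treats arbitrary priors, and Section~\ref{sec:logconcave} gives the faster rate under log-concavity. Section~\ref{sec:dimension} determines the role of the dimension and completes Table~\ref{tab:rates}. Section~\ref{sec:conclusion} states what remains open. Background facts and all proofs are in the appendices.

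\subsection{Notation}
The norm $\|\cdot\|$ is Euclidean, and $\|Y\|_q:=(\E|Y|^q)^{1/q}$ for a real random variable $Y$. For $p\in[1,\infty)$, let $\mathcal P_p$ be the set of probability measures on $\R^d$ with finite $p$-th moment, and put
\[
p':=\frac p{p-1},\qquad \alpha_p:=\min\Big\{1-\frac1p,\frac14\Big\},\qquad \beta_p:=\min\Big\{1-\frac1p,\frac12\Big\}.
\]
The pushforward of $\bP$ by a map $T$ is $T_\#\bP$. We write $a\asymp b$ when $a/b$ lies between two positive universal constants. Logarithms are natural, and $\infty^0:=1$. Other definitions are recalled in Appendix~\ref{sec:prelim}.

\section{Dimension-Free Bounds for Arbitrary Priors}\label{sec:general}

In this section, we find the best rate that holds for all priors in all dimensions. The following assumption is in force throughout the paper.

\begin{assumption}\label{ass:lip}
The loss is measurable, $\ell(\cdot,z)$ is $L$-Lipschitz on $\R^d$ for every $z$, and $\ell(0,Z)$ is integrable. The prior $\bP\in\mathcal P_p$ does not depend on $S$.
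\end{assumption}

In particular, $\E\,\Delta(\bP)=0$. A Lipschitz loss defined on a subset of $\R^d$ is covered by Lipschitz extension.

\subsection{Proximal Smoothing}

We first recall a way to smooth a Lipschitz function at a cost that does not depend on $d$.

\begin{lemma}[Lasry--Lions envelope \cite{LL86}]\label{lem:LL}
Let $f$ be $1$-Lipschitz on $\R^d$, let $\lambda>0$, and define
\[
f_\lambda(w):=\sup_{v}\inf_{u}\Big\{f(u)+\frac{\|u-v\|^2}{4\lambda}-\frac{\|v-w\|^2}{2\lambda}\Big\}.
\]
Then $f_\lambda$ is differentiable and $1$-Lipschitz, $0\le f-f_\lambda\le\lambda$, and
\[
|f_\lambda(y)-f_\lambda(x)-\langle\nabla f_\lambda(x),y-x\rangle|\le\frac{\|y-x\|^2}{2\lambda}\qquad\text{for all }x,y.
\]
\end{lemma}

The global Lipschitz constant of $\Delta$ can remain of order $L$ for all $n$. By choosing $\lambda$ separately for each pair of points, we show that large increments nevertheless require one of the two points to be exceptional.

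\begin{lemma}[Two-point estimate]\label{lem:twopoint}
Fix $r>0$. There is a function $\zeta:\R^d\to[1,\infty]$, depending measurably on $S$, with $\E\,e^{\zeta(w)}\le9$ for every $w$ and the following property. For all $x,y\in\R^d$, writing $t:=r+\|x-y\|$,
\[
|\Delta(y)-\Delta(x)|\le19Lt\,\min\Big\{1,\frac{\zeta(x)+\zeta(y)+\log(t/r)}n\Big\}^{1/4}.
\]
\end{lemma}

\subsection{Generalization Guarantees}

A posterior can put its mass on large values of $\zeta$ only by paying in relative entropy. Integrating Lemma~\ref{lem:twopoint} against an optimal coupling therefore gives our first main result.

\begin{theorem}[Arbitrary priors]\label{thm:general}
Fix $p\ge1$, $r>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $\Q\in\mathcal P_p$ satisfies, with $W:=\W_p(\Q,\bP)$,
\[
|\Delta(\Q)-\Delta(\bP)|\le19L(r+W)\Big(\frac{\KL(\Q\|\bP)+\log(1+W/r)+2\log(9/\delta)}n\Big)^{\alpha_p}.
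\]
Moreover, $\G_p(\bP;r,k)\le38Lr\,((k+6)/n)^{\alpha_p}$ for every $k\ge0$.
\end{theorem}

For the expected gap with $p=2$, one smoothing scale is enough, and the constants are smaller.

\begin{prop}[Quadratic cost]\label{prop:quadratic}
For all $r>0$ and $k\ge0$,
\[
\G_2(\bP;r,k)\le Lr\Big(\frac1{\sqrt n}+\Big(\frac{8k}n\Big)^{1/4}\Big).
\]
\end{prop}

\begin{remark}
Since the prior is arbitrary, it may be the marginal law $\E\,\Q_S$ of the output. Then $\E\KL(\Q_S\|\bP)$ is the mutual information $I$ between the sample and the output. In this case Proposition~\ref{prop:quadratic} improves the bound $O(Lr)$ that follows from \eqref{eq:trivial} by a vanishing factor whenever $I=o(n)$.
\end{remark}

\subsection{Optimality of the Exponent}

One might expect the fourth root to be an artifact of smoothing. To show that it is necessary, we construct a hard instance on a graph and transfer it to Euclidean space. The next lemma is a version of the homology cover construction in \cite{AGS12}.

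\begin{lemma}[Euclidean lifting]\label{lem:lift}
Let $H=(V,E)$ be a finite connected graph with path metric $d_H$. There are disjoint nonempty sets $X_v\subseteq\{0,1\}^E\subset\R^E$, indexed by $v\in V$, such that:
\begin{enumerate}
\item[\rm(i)] $\|x-x'\|^2\ge d_H(v,v')$ whenever $x\in X_v$ and $x'\in X_{v'}$;
\item[\rm(ii)] for adjacent $v,v'$, some bijection from $X_v$ to $X_{v'}$ moves every point by exactly $1$.
\end{enumerate}
\end{lemma}

Spreading the mass of each vertex uniformly over $X_v$ preserves relative entropy and unit transport steps. It also turns $1/2$-H\"older functions on the graph into Lipschitz functions. Applied to a grid with the $\ell_\infty$ metric, this yields the matching lower bound.

\begin{theorem}[Optimal rate for arbitrary priors]\label{thm:general-opt}
For all $p\ge1$, $r>0$ and $1\le k\le n$,
\[
\frac18Lr\Big(\frac kn\Big)^{\alpha_p}\le\sup_{d,\,\bP}\G_p(\bP;r,k)\le62Lr\Big(\frac kn\Big)^{\alpha_p}.
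\]
The lower bound is achieved by an algorithm with $\E\,\Q_S=\bP$, so it also applies to bounds stated in terms of mutual information.
\end{theorem}

\begin{remark}
Since $\alpha_1=0$, no dimension-free rate can be added to \eqref{eq:trivial}, even when $\KL(\Q_S\|\bP)\le1$. At the other end, increasing $p$ beyond $4/3$ brings no further improvement.
\end{remark}

\section{Log-Concave Priors and Displacement Convexity}\label{sec:logconcave}

The prior in Theorem~\ref{thm:general-opt} is discrete, and the transport passes through regions where it has no mass. We now show that log-concavity removes this obstruction. The starting point is that the gradient of the gap is small under every distribution of moderate entropy. We set $\nabla\Delta:=0$ on the null set where $\Delta$ is not differentiable.

\begin{lemma}[Gradient estimate]\label{lem:gradient}
Let $\M$ be a probability measure with a density, chosen independently of $S$, and define
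\[
\Xi_\M:=\log\int\exp\Big(\frac{n\|\nabla\Delta\|^2}{16L^2}\Big)\,\mathrm d\M\ \ge0 .
\]
Then $\E\,e^{\Xi_\M}\le\sqrt2$, and every probability measure $\Q$ satisfies
\[
\int\|\nabla\Delta\|^2\,\mathrm d\Q\le\frac{16L^2}n\big(\KL(\Q\|\M)+\Xi_\M\big).
\]
\end{lemma}

Consider $p=2$, and write $\Q=T_\#\bP$ with $T$ the Brenier map. If $\bP$ is log-concave, then each interpolant $((1-s)\mathrm{Id}+sT)_\#\bP$ has relative entropy at most $\KL(\Q\|\bP)$. Lemma~\ref{lem:gradient} can then be applied along the entire path.

\begin{theorem}[Log-concave priors]\label{thm:logconcave}
Suppose that $\bP$ has a log-concave density, and fix $p\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $\Q\in\mathcal P_p$ satisfies
\begin{equation}\label{eq:product}
|\Delta(\Q)-\Delta(\bP)|\le4L\,\W_p(\Q,\bP)\Big(\frac{\KL(\Q\|\bP)+\log(2/\delta)}n\Big)^{\beta_p}
\end{equation}
and
\begin{equation}\label{eq:integral}
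|\Delta(\Q)-\Delta(\bP)|\le24L\int_0^{\W_p(\Q,\bP)}\Big(\frac{K_t(\Q)+\log(2/\delta)}n\Big)^{\beta_p}\mathrm dt,
\end{equation}
where $K_t(\Q):=\inf\{\KL(\Q'\|\bP):\W_p(\Q',\Q)\le t\}$. Moreover, $\G_p(\bP;r,k)\le4Lr\,((k+1)/n)^{\beta_p}$.
\end{theorem}

\begin{remark}
Inequality \eqref{eq:integral} uses the smallest entropy in a Wasserstein ball around $\Q$. It can therefore be finite for singular posteriors, including point masses. Related rate-distortion quantities appear in \cite{SGRS22,Liu25}.
\end{remark}

The following two examples give bounds that do not depend on $d$, for losses that may be unbounded and nonconvex.

\begin{example}[Gibbs posterior]
Let $\bP=\mathcal N(0,\sigma^2I_d)$ and $\mathrm d\Q_S\propto\exp(-\frac\gamma n\sum_i\ell(\cdot,Z_i))\,\mathrm d\bP$. Fact~\ref{fact:standard}(iv) gives $\KL(\Q_S\|\bP)\le\sigma^2\gamma^2L^2/2$ and $\W_2(\Q_S,\bP)\le\sigma^2\gamma L$. Hence
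\[
|\E\,\Delta(\Q_S)|\le4\sigma^2\gamma L^2\sqrt{\frac{1+\sigma^2\gamma^2L^2/2}n}.
\]
\end{example}

\begin{example}[Noisy gradient descent]
Starting from a fixed $w_0$, run $w_{i+1}=w_i-\eta g_i+\sqrt{2\eta/\gamma}\,\xi_i$ for $N$ steps. Here $g_i$ is a mini-batch gradient of norm at most $L$, and $\xi_i$ is fresh standard Gaussian noise. Take $\bP=\mathcal N(w_0,(2\eta N/\gamma)I_d)$. Coupling the noise gives $\W_2(\Q_S,\bP)\le L\eta N$, and the chain rule gives $\KL(\Q_S\|\bP)\le\gamma L^2\eta N/4$. Hence the last iterate satisfies
\[
|\E\,\Delta(\Q_S)|\le4L^2\eta N\sqrt{\frac{1+\gamma L^2\eta N/4}n}.
\]
\end{example}

\section{Dimension Dependence and Least Favorable Posteriors}\label{sec:dimension}

We next drop the entropy constraint. Applying Lemma~\ref{lem:gradient} to balls around each point of the prior shows that the dimension can take the place of the entropy. This local step is a form of the classical argument of Garsia, Rodemich and Rumsey \cite{GRR70}.

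\begin{theorem}[Wasserstein distance alone]\label{thm:pure}
Fix $p>1$, $r>0$ and $\delta\in(0,1)$, and let $\bP$ be any prior. With probability at least $1-\delta$, every $\Q\in\mathcal P_p$ satisfies, with $W:=\W_p(\Q,\bP)$,
\[
|\Delta(\Q)-\Delta(\bP)|\le12L(r+2W)\sqrt{\frac{d+2p'+\log(1+2W/r)+\log(3/\delta)}n}.
\]
Moreover, $\G_p(\bP;r,\infty)\le36Lr\sqrt{(d+4p'+3)/n}$.
\end{theorem}

\begin{remark}
For $p=2$, this gives the rate of \cite{LN22} with no assumption on derivatives of order two or higher. It also applies to $\W_1$ on a domain of diameter $D$. If $\W_1\le r\le D$ and $p'=2+\log(D/r)$, then $\W_p\le r(D/r)^{1/p'}\le er$. For fixed $\delta$, the resulting bound has order $Lr\sqrt{(d+\log(D/r))/n}$. Compared with \cite{HG23}, it is nearly linear in $r$ and has no factor $\log n$.
\end{remark}

For the lower bounds, we push the prior through a transport map that encodes information about the sample in the fractional parts of the coordinates.

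\begin{prop}[Least favorable transport maps]\label{prop:maps}
Let $\bP$ be any prior, let $r>0$, and let $m$ be an integer with $1\le m\le\min\{d,n\}$. There are a data distribution, an $L$-Lipschitz loss and maps $T_S$ with $\sup_w\|T_S(w)-w\|\le r$ such that $\Q_S:=(T_S)_\#\bP$ satisfies
\[
\E\,\Delta(\Q_S)\ge\frac{Lr}{128}\sqrt{\frac mn}.
\]
If $\bP=\mathcal N(0,\sigma^2I_d)$, then also $\KL(\Q_S\|\bP)\le2m+r^2/\sigma^2$.
\end{prop}

Combining this construction with Theorems~\ref{thm:logconcave} and~\ref{thm:pure} gives the remaining rows of Table~\ref{tab:rates}.

\begin{theorem}[Optimal rates]\label{thm:exact}
Let $r>0$.
\begin{enumerate}
\item[\rm(i)] For every $p>1$ and every prior, with $C_p$ depending only on $p$,
\[
\frac{Lr}{128}\sqrt{\frac{\min\{d,n\}}n}\le\G_p(\bP;r,\infty)\le C_pLr\sqrt{\frac{\min\{d,n\}}n}.
\]
\item[\rm(ii)] For all $\sigma,k>0$,
\[
\G_2\big(\mathcal N(0,\sigma^2I_d);r,k\big)\asymp L\min\{r,\sigma\sqrt k\}\sqrt{\frac{\min\{1+k,d,n\}}n}.
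\]
\item[\rm(iii)] For $p\ge1$ and $1\le k\le n$, taking the supremum over all $d$ and all priors with a log-concave density,
\[
\sup_{d,\,\bP}\G_p(\bP;r,k)\asymp Lr\,(k/n)^{\beta_p}.
\]
\end{enumerate}
\end{theorem}

\section{Conclusions}\label{sec:conclusion}

We have determined the best dimension-free rate that can multiply the Wasserstein distance in a generalization bound for Lipschitz losses, given the relative entropy of the posterior. For the quadratic cost it is $(k/n)^{1/4}$ in general and $(k/n)^{1/2}$ under log-concavity. We have not determined the joint dependence on $d$ and $k$ for priors that are not log-concave. The example behind Theorem~\ref{thm:general-opt} has dimension at least exponential in $n$, and better bounds may hold in moderate dimension.

\newpage
\appendix

\section{Definitions and Basic Facts}\label{sec:prelim}

Dividing the loss by $L$, we take $L=1$ in all proofs.

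For $\bP,\Q\in\mathcal P_p$, the quantity $\W_p^p(\Q,\bP)$ is the minimum of $\E\|X-Y\|^p$ over couplings with $X\sim\bP$ and $Y\sim\Q$. The relative entropy $\KL(\Q\|\bP)$ equals $\int\log(\mathrm d\Q/\mathrm d\bP)\,\mathrm d\Q$ if $\Q\ll\bP$, and is infinite otherwise. A density is log-concave if it has the form $e^{-V}$ with $V:\R^d\to(-\infty,\infty]$ convex.

\begin{fact}\label{fact:standard}
The following results are standard.
\begin{enumerate}
\item[\rm(i)] (Donsker--Varadhan) If $\varphi$ is measurable and bounded below, then $\int\varphi\,\mathrm d\Q\le\KL(\Q\|\M)+\log\int e^\varphi\,\mathrm d\M$.
\item[\rm(ii)] Relative entropy is convex, is additive over products, and is at most the $\chi^2$ divergence.
\item[\rm(iii)] (McShane) A real $1$-Lipschitz function on a subset of $\R^d$ has a $1$-Lipschitz extension to $\R^d$.
\item[\rm(iv)] If $\bP=\mathcal N(0,\sigma^2I_d)$, then $\W_2^2(\Q,\bP)\le2\sigma^2\KL(\Q\|\bP)$ \cite{Tal96}. If in addition $\log(\mathrm d\Q/\mathrm d\bP)$ is $A$-Lipschitz, then $\KL(\Q\|\bP)\le\sigma^2A^2/2$ \cite{Gro75}.
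\end{enumerate}
\end{fact}

\begin{fact}[Displacement convexity {\cite[Theorem 9.4.11]{AGS08}}]\label{fact:convex}
Let $\bP$ have a log-concave density, let $p>1$, and let $\Q_0,\Q_1\in\mathcal P_p$ have finite entropy relative to $\bP$. There is a $\W_p$-optimal coupling $(X,Y)$ of $\Q_0$ and $\Q_1$ such that the law $\Q_s$ of $(1-s)X+sY$ satisfies
\[
\KL(\Q_s\|\bP)\le(1-s)\KL(\Q_0\|\bP)+s\KL(\Q_1\|\bP),\qquad s\in[0,1].
\]
\end{fact}

We also need two elementary moment estimates.

\begin{lemma}\label{lem:moments}
{\rm(i)} If $V_1,\ldots,V_n$ are i.i.d.\ random vectors with $\|V_i\|\le1$, then
\[
\E\exp\Big(\frac n{16}\Big\|\frac1n\sum_iV_i-\E V_1\Big\|^2\Big)\le\sqrt2 .
\]
{\rm(ii)} If $Y\ge0$ and $q\ge1$, then $\|Y\|_q\le q+\log\E\,e^Y$.
\end{lemma}

\begin{proof}
(i) Put $c=1/(16n)$ and $a_i=V_i-V_i'$, where the $V_i'$ are independent copies. By Jensen's inequality and symmetry, the expectation is at most $\E\exp(c\|\sum_i\varepsilon_ia_i\|^2)$, with independent uniform signs $\varepsilon_i$. Condition on the $a_i$, let $A=\sum_ia_ia_i^\top$, and let $g$ be a standard Gaussian vector. Since $\operatorname{tr}A\le4n$,
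\begin{align*}
\E_\varepsilon e^{c\|\sum_i\varepsilon_ia_i\|^2}
&=\E_g\E_\varepsilon e^{\sqrt{2c}\sum_i\varepsilon_i\langle g,a_i\rangle}
\le\E_ge^{c\,g^\top Ag}\\
&=\det(I-2cA)^{-1/2}\le(1-2c\operatorname{tr}A)^{-1/2}\le\sqrt2 .
\end{align*}
(ii) The function $x\mapsto(q+\log x)^q$ is concave on $[1,\infty)$. Hence $\E Y^q\le\E(q+\log e^Y)^q\le(q+\log\E\,e^Y)^q$.
\end{proof}

All lower bounds use the following \emph{sign model}. Let $1\le q\le n$ be an integer, and let $f_1,\ldots,f_q$ be $1$-Lipschitz. An observation $Z=(J,\varepsilon)$ is uniform on $\{1,\ldots,q\}\times\{\pm1\}$, and the loss is $\ell(w,Z)=-\varepsilon f_J(w)$. With $N_j:=\sum_{i:J_i=j}\varepsilon_i$, we have
\begin{equation}\label{eq:sign}
\Delta(w)=\frac1n\sum_{j=1}^qN_jf_j(w),\qquad\E|N_j|\ge\frac12\sqrt{\frac nq}.
\end{equation}
Indeed, $\E N_j^2=n/q$ and $\E N_j^4\le n/q+3(n/q)^2\le4(n/q)^2$, while H\"older's inequality gives $\E|N_j|\ge(\E N_j^2)^{3/2}/(\E N_j^4)^{1/2}$.

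Finally, for $\theta\in(0,1]$, replacing $\Q_S$ by $(1-\theta)\bP+\theta\Q_S$ multiplies the expected gap by $\theta$. It multiplies $\W_p^p(\Q_S,\bP)$ and $\KL(\Q_S\|\bP)$ by at most $\theta$. Therefore
\begin{equation}\label{eq:mixture}
\G_p(\bP;r,k)\ge\theta\,\G_p(\bP;\theta^{-1/p}r,k/\theta).
\end{equation}

\section{Proofs for Section~\ref{sec:general}}

\subsection*{Proof of Lemma~\ref{lem:LL}}
Let $\varphi(v)=\inf_u\{f(u)+\|u-v\|^2/(4\lambda)\}$. Since $\min_{t\ge0}\{-t+t^2/(4\lambda)\}=-\lambda$, we have $\varphi\ge f-\lambda$. Choosing $v=w$ gives $f_\lambda\ge\varphi$, and choosing $u=w$ gives $f_\lambda\le f$. The function $\varphi$ is an infimum of translates of $f$ plus constants, and $f_\lambda$ is a supremum of translates of $\varphi$ plus constants. So both are $1$-Lipschitz.

The function $f_\lambda+\|\cdot\|^2/(2\lambda)$ is a supremum of affine functions, hence convex. On the other hand,
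\[
f_\lambda(w)-\frac{\|w\|^2}{2\lambda}=\sup_v\Big\{\Big(\varphi(v)-\frac{\|v\|^2}{4\lambda}\Big)-\frac{\|v-2w\|^2}{4\lambda}\Big\}.
\]
The first term in the braces is an infimum of affine functions of $v$. The expression in braces is thus jointly concave in $(v,w)$, and its supremum over $v$ is concave in $w$. Consequently, for each $x$ there are vectors $a,b$ such that, for all $y$,
\[
\langle a,y-x\rangle-\frac{\|y-x\|^2}{2\lambda}\le f_\lambda(y)-f_\lambda(x)\le\langle b,y-x\rangle+\frac{\|y-x\|^2}{2\lambda}.
\]
Letting $y\to x$ shows that $a=b=\nabla f_\lambda(x)$, which proves the last claim. \qed

\subsection*{Proof of Lemma~\ref{lem:twopoint}}
Let $\ell_\lambda(\cdot,z)$ be the envelope of $\ell(\cdot,z)$. It is jointly measurable, because the supremum and infimum may be restricted to rational points. Let $H_\lambda$ be the gap \eqref{eq:gap} of the $[0,1]$-valued loss $(\ell-\ell_\lambda)/\lambda$, and let
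\[
D_\lambda(w):=\E_Z\nabla\ell_\lambda(w,Z)-\frac1n\sum_i\nabla\ell_\lambda(w,Z_i).
\]
Applying Lemma~\ref{lem:LL} to both averages in \eqref{eq:gap} gives
\begin{equation}\label{eq:taylor}
\big|\Delta(y)-\Delta(x)-\lambda(H_\lambda(y)-H_\lambda(x))\big|\le\|D_\lambda(x)\|\,\|y-x\|+\frac{\|y-x\|^2}\lambda .
\end{equation}
For $j\in\mathbb Z$, put $\lambda_j=2^jrn^{1/4}$ and define
\[
\zeta_j(w):=\frac n{16}\max\big\{\|D_{\lambda_j}(w)\|^2,H_{\lambda_j}(w)^2\big\},\qquad
\zeta(w):=\log\sum_{j\in\mathbb Z}2^{-|j|}e^{\zeta_j(w)}.
\]
Lemma~\ref{lem:moments}(i) gives $\E\,e^{\zeta_j(w)}\le2\sqrt2$, so $\E\,e^{\zeta(w)}\le6\sqrt2<9$. Also $\zeta\ge\log3>1$ and $\zeta_j\le\zeta+|j|\log2$.

Fix $x,y$ and let $u=\zeta(x)+\zeta(y)+\log(t/r)\ge2$. If $u\ge n$, the claim holds because $\Delta$ is $2$-Lipschitz. Otherwise, choose $j$ with $2^j\le(t/r)u^{-1/4}<2^{j+1}$. Then
\[
\frac t2\Big(\frac nu\Big)^{1/4}<\lambda_j\le t\Big(\frac nu\Big)^{1/4},\qquad
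|j|\log2\le\log\frac tr+\frac14\log u+\log2 .
\]
Thus $\zeta_j(x)$ and $\zeta_j(y)$ are at most $u+\frac14\log u+\log2\le2u$. It follows that each of $\|D_{\lambda_j}(x)\|$, $|H_{\lambda_j}(x)|$ and $|H_{\lambda_j}(y)|$ is at most $4\sqrt{2u/n}$. Using \eqref{eq:taylor} with $\|y-x\|\le t$ and $u<n$, we obtain
\[
|\Delta(y)-\Delta(x)|\le4\sqrt2\,t\Big(\frac un\Big)^{1/2}+2t\Big(\frac un\Big)^{1/4}+8\sqrt2\,t\Big(\frac un\Big)^{1/4}\le19t\Big(\frac un\Big)^{1/4},
\]
as required. \qed

\subsection*{Proof of Theorem~\ref{thm:general}}
The case $p=1$ follows from \eqref{eq:trivial}, so let $\alpha=\alpha_p>0$. Define $\Xi:=\log\int e^\zeta\,\mathrm d\bP$. By Fubini's theorem, $\E\,e^\Xi\le9$.

Fix $S$ and $\Q$, and let $(X,Y)$ be a $\W_p$-optimal coupling of $\bP$ and $\Q$. Put $t=r+\|X-Y\|$ and $u=\zeta(X)+\zeta(Y)+\log(t/r)$. Taking expectations over the coupling, we have $\|t\|_p\le r+W$. Fact~\ref{fact:standard}(i) and Jensen's inequality give
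\[
\E u\le\KL(\Q\|\bP)+2\Xi+\log(1+W/r).
\]
Since $\alpha\le1/4$, we have $\min\{1,u/n\}^{1/4}\le(u/n)^\alpha$. Since $1/(1-\alpha)\le p$, H\"older's inequality gives $\E[tu^\alpha]\le\|t\|_p(\E u)^\alpha$. Lemma~\ref{lem:twopoint} now yields
\begin{equation}\label{eq:pathwise}
|\Delta(\Q)-\Delta(\bP)|\le19(r+W)\Big(\frac{\KL(\Q\|\bP)+\log(1+W/r)+2\Xi}n\Big)^\alpha .
\end{equation}
By Markov's inequality, $\Xi\le\log(9/\delta)$ with probability at least $1-\delta$. This proves the first claim.

For the second, take $\Q=\Q_S$ feasible in \eqref{Problem} and apply H\"older's inequality to \eqref{eq:pathwise}, now over $S$. We have $\|r+W\|_p\le2r$, and the numerator has mean at most $k+\log2+2\log9\le k+6$. \qed

\subsection*{Proof of Proposition~\ref{prop:quadratic}}
Integrating \eqref{eq:taylor} against an optimal coupling gives, with $W=\W_2(\Q_S,\bP)$,
\[
\big|\Delta(\Q_S)-\Delta(\bP)-\lambda(H_\lambda(\Q_S)-H_\lambda(\bP))\big|\le W\Big(\int\|D_\lambda\|^2\,\mathrm d\bP\Big)^{1/2}+\frac{W^2}\lambda .
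\]
For each $w$, we have $\E\|D_\lambda(w)\|^2\le1/n$ and $\E H_\lambda(w)=0$. Hoeffding's lemma gives $\E\,e^{\pm aH_\lambda(w)}\le e^{a^2/(8n)}$ for $a>0$. By Fact~\ref{fact:standard}(i) and Jensen's inequality,
\[
|\E H_\lambda(\Q_S)|\le\inf_{a>0}\Big\{\frac ka+\frac a{8n}\Big\}=\sqrt{\frac k{2n}}.
\]
The Cauchy--Schwarz inequality then gives $|\E\,\Delta(\Q_S)|\le r/\sqrt n+r^2/\lambda+\lambda\sqrt{k/(2n)}$. Taking the infimum over $\lambda>0$ proves the claim. \qed

\subsection*{Proof of Lemma~\ref{lem:lift}}
Identify $x\in\{0,1\}^E$ with a set of edges, and let $\partial x\in\mathbb F_2^V$ list the parities of its vertex degrees. The map $\partial$ is linear over $\mathbb F_2$. Fix a vertex $o$ and define
\[
X_v:=\{x:\partial x=\mathbf 1_v+\mathbf 1_o\}.
\]
These sets are disjoint, and $X_v$ contains the edge set of any simple path from $o$ to $v$. If $v$ and $v'$ are adjacent, flipping the coordinate of the edge $vv'$ is the bijection in (ii).

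For (i), let $v\ne v'$. The symmetric difference of $x$ and $x'$ has odd degree exactly at $v$ and $v'$. Each of its connected components has an even number of vertices of odd degree, so it contains a path from $v$ to $v'$. Its cardinality, which equals $\|x-x'\|^2$, is therefore at least $d_H(v,v')$. \qed

\subsection*{Proof of Theorem~\ref{thm:general-opt}}
The upper bound follows from Theorem~\ref{thm:general}, because $k+6\le7k$ and $38\cdot7^{1/4}<62$. We first prove the lower bound with exponent $1/4$. By dilation, we may take $r=1$.

Let $m=\lceil\sqrt{n/k}\rceil\le2\sqrt{n/k}$, and let $\mu_0$ be uniform on $\{1,\ldots,2m\}$. Define $\mu_1$ by drawing $i\sim\mu_0$ and moving it to $i+1$ with probability $a_i=\min\{i,2m-i\}/m$. Since $a_0=a_{2m}=0$,
\[
\mu_1(i)=\frac{1-a_i+a_{i-1}}{2m}=\begin{cases}(1-1/m)/(2m),&i\le m,\\ (1+1/m)/(2m),&i>m.\end{cases}
\]
The mean increases by $\frac1{2m}\sum_ia_i=\frac12$. Let $\mu_{-1}$ be the mirror image of $\mu_1$. Then $(\mu_1+\mu_{-1})/2=\mu_0$, and Fact~\ref{fact:standard}(ii) gives $\KL(\mu_{\pm1}\|\mu_0)\le1/m^2$.

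Let $H$ be the graph on $V=\{1,\ldots,2m\}^n$ in which $v,v'$ are adjacent when $\max_j|v_j-v'_j|=1$. Take the sets $X_v$ from Lemma~\ref{lem:lift}. For $\tau\in\{-1,0,1\}^n$, let $\Q^\tau$ be the law obtained by drawing $v\sim\bigotimes_j\mu_{\tau_j}$ and then a uniform point of $X_v$. Set $\bP:=\Q^0$. As the sets $X_v$ are disjoint,
\[
\KL(\Q^\tau\|\bP)=\sum_j\KL(\mu_{\tau_j}\|\mu_0)\le n/m^2\le k .
\]
The coordinatewise moves couple the two product measures so that the vertices are equal or adjacent. By Lemma~\ref{lem:lift}(ii), this coupling lifts to a coupling of $\bP$ and $\Q^\tau$ with displacement at most $1$. Hence $\W_p(\Q^\tau,\bP)\le1$ for every $p$.

Define $f_j:=v_j/\sqrt{2m}$ on $X_v$. For $x\in X_v$ and $x'\in X_{v'}$, Lemma~\ref{lem:lift}(i) gives
\[
|f_j(x)-f_j(x')|=\frac{|v_j-v_j'|}{\sqrt{2m}}\le\sqrt{|v_j-v_j'|}\le\sqrt{d_H(v,v')}\le\|x-x'\| .
\]
Extend each $f_j$ to a $1$-Lipschitz function on $\R^E$, and use the sign model with $q=n$. The algorithm returns $\Q_S=\Q^\tau$ with $\tau_j=\operatorname{sign}N_j$, where $\operatorname{sign}0=0$. The mean of $f_j$ under $\Q^\tau$ exceeds its mean under $\bP$ by $\tau_j/(2\sqrt{2m})$. So \eqref{eq:sign} gives
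\[
\E\,\Delta(\Q_S)=\E[\Delta(\Q_S)-\Delta(\bP)]=\frac1n\sum_{j=1}^n\frac{\E|N_j|}{2\sqrt{2m}}\ge\frac1{4\sqrt{2m}}\ge\frac18\Big(\frac kn\Big)^{1/4}.
\]
The law of $\tau$ is invariant under a change of sign in any one coordinate, and therefore $\E\,\Q_S=\bP$.

For the exponent $1-1/p$, let $\theta=k/n$. Use the construction above with entropy budget $n$ and radius $\theta^{-1/p}r$. Its expected gap is at least $\theta^{-1/p}r/8$, so \eqref{eq:mixture} gives the lower bound $r\theta^{1-1/p}/8$. Mixing with $\bP$ preserves the identity $\E\,\Q_S=\bP$. The larger of the two lower bounds is $r\theta^{\alpha_p}/8$. \qed

\section{Proofs for Section~\ref{sec:logconcave}}

\subsection*{Proof of Lemma~\ref{lem:gradient}}
By the theorems of Rademacher and Fubini, for Lebesgue-almost every $w$, the function $\ell(\cdot,Z)$ is almost surely differentiable at $w$. For such $w$, dominated convergence shows that, almost surely,
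\[
\nabla\Delta(w)=\E_Z\nabla\ell(w,Z)-\frac1n\sum_i\nabla\ell(w,Z_i).
\]
Since $\M$ has a density, Lemma~\ref{lem:moments}(i) and Fubini's theorem give $\E\,e^{\Xi_\M}\le\sqrt2$. The second claim is Fact~\ref{fact:standard}(i) with $\varphi=n\|\nabla\Delta\|^2/16$. \qed

\subsection*{Proof of Theorem~\ref{thm:logconcave}}
Fix $S$. Suppose that $X,Y$ are integrable and that $X_s=(1-s)X+sY$ has a density for each $s\in(0,1)$. By Fubini's theorem, almost surely $\Delta$ is differentiable at $X_s$ for almost every $s$. Since $s\mapsto\Delta(X_s)$ is Lipschitz, it follows that
\begin{equation}\label{eq:segment}
|\E\Delta(Y)-\E\Delta(X)|\le\int_0^1\E\big[\|Y-X\|\,\|\nabla\Delta(X_s)\|\big]\,\mathrm ds,
\end{equation}
where the expectations are over $(X,Y)$.

We claim that any $\Q_0,\Q_1\in\mathcal P_p$ with entropy at most $\kappa<\infty$ relative to $\bP$ satisfy
\begin{equation}\label{eq:twomeasures}
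|\Delta(\Q_1)-\Delta(\Q_0)|\le4\,\W_p(\Q_0,\Q_1)\Big(\frac{\kappa+\Xi_\bP}n\Big)^{\beta_p}.
\end{equation}
For $p=1$ this holds because $\Delta$ is $2$-Lipschitz. The case $p>2$ follows from the case $p=2$. Let $1<p\le2$, so that $p'\ge2$ and $\beta_p=1/p'$, and take the coupling in Fact~\ref{fact:convex}. Every $\Q_s$ has entropy at most $\kappa$, and in particular has a density. Lemma~\ref{lem:gradient} and the bound $\|\nabla\Delta\|\le2$ give
\[
\int\|\nabla\Delta\|^{p'}\mathrm d\Q_s\le2^{p'-2}\cdot\frac{16(\kappa+\Xi_\bP)}n\le4^{p'}\,\frac{\kappa+\Xi_\bP}n .
\]
H\"older's inequality in \eqref{eq:segment} now proves \eqref{eq:twomeasures}.

With probability at least $1-\delta$ we have $\Xi_\bP\le\log(2/\delta)$. On this event, taking $\Q_0=\bP$ and $\Q_1=\Q$ gives \eqref{eq:product}. The bound on $\G_p$ follows from \eqref{eq:twomeasures} by H\"older's inequality over $S$, because $1/(1-\beta_p)\le p$ and $\E\,\Xi_\bP\le\log\sqrt2<1$.

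For \eqref{eq:integral}, let $t_j=2^{-j}\W_p(\Q,\bP)$ and fix $\epsilon>0$. We may assume that $p>1$, that $t_0>0$, and that every $K_{t_j}(\Q)$ is finite, since otherwise the claim is immediate. Set $\Q^{(0)}=\bP$. For $j\ge1$, choose $\Q^{(j)}$ within distance $t_j$ of $\Q$ and with entropy at most $K_{t_j}(\Q)+\epsilon$. Then $\W_p(\Q^{(j-1)},\Q^{(j)})\le3t_j$ and $\Delta(\Q^{(j)})\to\Delta(\Q)$. Since $K_t(\Q)$ is nonincreasing in $t$ and $t_j=2(t_j-t_{j+1})$, summing \eqref{eq:twomeasures} gives
\[
|\Delta(\Q)-\Delta(\bP)|\le12\sum_{j\ge1}t_j\Big(\frac{K_{t_j}(\Q)+\epsilon+\Xi_\bP}n\Big)^{\beta_p}
\le24\int_0^{t_1}\Big(\frac{K_t(\Q)+\epsilon+\Xi_\bP}n\Big)^{\beta_p}\mathrm dt .
\]
Letting $\epsilon\to0$ finishes the proof. \qed

\section{Proofs for Section~\ref{sec:dimension}}

\subsection*{Proof of Theorem~\ref{thm:pure}}
For $x\in\R^d$, let $\M_x$ be the mixture that gives weight $2^{-j-1}$ to the uniform law on the closed ball $B(x,2^jr)$, for $j\ge0$. Write $\Xi_x:=\Xi_{\M_x}$ and $\Xi:=\log\int e^{\Xi_x}\,\mathrm d\bP(x)$. Lemma~\ref{lem:gradient} gives $\Xi\ge0$ and $\E\,e^\Xi\le\sqrt2$.

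Fix $S$, $x$ and $y$. Let $R=2^jr$, where $j\ge0$ is the smallest integer with $\|x-y\|\le2^jr$. Then $R\le r+2\|x-y\|$. Let $U$ be uniform on $B(x,R)$. For $s\in(0,1)$, the point $(1-s)y+sU$ is uniform on a ball of radius $sR$ contained in $B(x,R)$. Its law therefore has entropy at most $d\log(1/s)+\log(2R/r)$ relative to $\M_x$. We apply \eqref{eq:segment} and Lemma~\ref{lem:gradient}, with $\|U-y\|\le2R$. Jensen's inequality and $\int_0^1\log(1/s)\,\mathrm ds=1$ then give
\[
|\Delta(y)-\E_U\Delta(U)|\le8R\sqrt{\frac{d+\log(2R/r)+\Xi_x}n}.
\]
The same argument with $x$ in place of $y$, and the same ball, gives the factor $4R$. Hence
\[
|\Delta(y)-\Delta(x)|\le12R\sqrt{u/n},\qquad u:=d+\log(2R/r)+\Xi_x .
\]
Now integrate against an optimal coupling of $\bP$ and $\Q$. H\"older's inequality gives $\E[R\sqrt u]\le\|R\|_p\|u\|_{p'}^{1/2}$, and $\|R\|_p\le r+2W$. Applying Lemma~\ref{lem:moments}(ii) separately to $\log(2R/r)$ and to $\Xi_x$ yields
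\[
|\Delta(\Q)-\Delta(\bP)|\le12(r+2W)\sqrt{\frac{d+2p'+\log(2+4W/r)+\Xi}n}.
\]
With probability at least $1-\delta$ we have $\Xi\le\log(\sqrt2/\delta)$. Since $2\sqrt2<3$, the first claim follows.

For the second claim, apply the same H\"older inequality over $S$. We have $\|r+2W\|_p\le3r$, and Lemma~\ref{lem:moments}(ii) gives
\[
\|\log(2+4W/r)\|_{p'}+\|\Xi\|_{p'}\le2p'+\log6+\log\sqrt2\le2p'+3 .
\]
This gives the stated bound on $\G_p(\bP;r,\infty)$. \qed

\subsection*{Proof of Proposition~\ref{prop:maps}}
By Hoeffding's inequality, at most $2^me^{-m/8}$ words of $\{0,1\}^m$ lie within Hamming distance $m/4$ of a given word. Greedy selection thus gives at least $e^{m/8}$ words with pairwise distances at least $m/4$. Let $q=\max\{1,\lfloor m/8\rfloor\}$, so that $m/16\le q\le n$. We can choose $2^q$ of these words and label them $c(\tau)$, for $\tau\in\{\pm1\}^q$.

Put $a=r/\sqrt m$. For $b\in\{0,1\}$, define a map of the real line by
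\[
T_b\big(a(i+t)\big):=a\Big(i+\frac b2+\frac t4\Big),\qquad i\in\mathbb Z,\ t\in[0,1).
\]
It is injective and moves each point by at most $a$. The ranges of $T_0$ and $T_1$ are at distance $a/4$. Let $T^\tau$ apply $T_{c_i(\tau)}$ to coordinate $i$ for $i\le m$, and leave the other coordinates fixed. Then $T^\tau$ moves each point by at most $r$. For $\tau\ne\tau'$, the ranges of $T^\tau$ and $T^{\tau'}$ are at distance at least $(a/4)\sqrt{m/4}=r/8$.

Define $f_j:=\tau_jr/16$ on the range of $T^\tau$. This function is $1$-Lipschitz on the union of the ranges, and we extend it to $\R^d$. In the sign model, let $T_S=T^\tau$, where $\tau_j=1$ if $N_j\ge0$ and $\tau_j=-1$ otherwise. By \eqref{eq:sign},
\[
\E\,\Delta(\Q_S)=\frac r{16n}\sum_{j=1}^q\E|N_j|\ge\frac r{32}\sqrt{\frac qn}\ge\frac r{128}\sqrt{\frac mn}.
\]
Finally, let $X\sim\nu:=\mathcal N(0,\sigma^2)$. Since $T_b$ is injective and piecewise affine with slope $1/4$, a change of variables gives
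\[
\KL\big((T_b)_\#\nu\,\|\,\nu\big)=\log4+\frac{\E[T_b(X)^2-X^2]}{2\sigma^2}\le\log4+\frac a\sigma+\frac{a^2}{2\sigma^2}\le2+\frac{a^2}{\sigma^2}.
\]
Summing over the $m$ coordinates gives the entropy bound. \qed

\subsection*{Proof of Theorem~\ref{thm:exact}}
(i) The upper bound follows from Theorem~\ref{thm:pure} and \eqref{eq:trivial}. The lower bound is Proposition~\ref{prop:maps} with $m=\min\{d,n\}$.

(ii) By Fact~\ref{fact:standard}(iv), every feasible algorithm remains feasible when $r$ is replaced by $\min\{r,\sigma\sqrt{2k}\}$. The upper bound is then the smallest of the bounds from Theorem~\ref{thm:logconcave}, Theorem~\ref{thm:pure} and \eqref{eq:trivial}.

For the lower bound, put $\bar r=\min\{r,\sigma\sqrt{k/2}\}$. If $k\ge4$, apply Proposition~\ref{prop:maps} with radius $\bar r$ and $m=\min\{\lfloor k/4\rfloor,d,n\}$. The entropy is at most $k/2+k/2=k$, and $m\ge\min\{1+k,d,n\}/10$. If $k<4$, use the sign model with $q=1$ and $f_1(w)=w_1$. Let $\Q_S$ be the prior translated by $\bar r\operatorname{sign}N_1$ along the first axis. Its entropy is at most $\bar r^2/(2\sigma^2)\le k$, and \eqref{eq:sign} gives an expected gap of at least $\bar r/(2\sqrt n)$. Both cases give the stated order.

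(iii) The upper bound follows from Theorem~\ref{thm:logconcave}. The posteriors constructed in (ii) move every point by at most $r$, so they are feasible for every $p$. Taking $d=n$ and $\sigma=2r$ gives a lower bound of order $r(k/n)^{1/2}$.

Next, let $\theta=k/(3n)$ and $R=\theta^{-1/p}r$. Proposition~\ref{prop:maps} with $m=d=n$ and $\sigma=R$ gives $\G_p(\bP;R,3n)\ge R/128$. By \eqref{eq:mixture},
\[
\G_p(\bP;r,k)\ge\frac{r\,\theta^{1-1/p}}{128}\ge\frac r{384}\Big(\frac kn\Big)^{1-1/p}.
\]
The larger of the two lower bounds has order $r(k/n)^{\beta_p}$. \qed

\end{document}
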